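# Sim and Real: Better with One Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

An actor-critic agent that learns from a mixture of simulated and real transitions is usually analyzed as an approximate gradient method, with its shared critic as a source of error. We ask how good its limiting policies are in the real environment, and whether removing that error would improve them. Suppose the simulator is within $\epsilon$ of reality and the real environment has diameter $D$. For a shared tabular TD($\lambda$) critic, we show that the worst-case loss has order $\min\{1,\epsilon D/(1-\lambda)\}$, and we find its exact leading constant. With one simulator and a fraction $\beta_r$ of real samples, this constant is smaller than that of training in simulation alone exactly when $\lambda<(1+2\beta_r)/(3+2\beta_r)$. Giving each environment its own critic makes the gradient exact and destroys the guarantee. For every small $\epsilon$, we give a four-state problem in which exact gradient ascent can be trapped at reward at most $4\epsilon$, while the only equilibrium of the shared TD(0) critic has reward 1.

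## 1 Introduction

Simulators supply cheap but inaccurate experience, and real systems supply accurate but costly experience. Di Castro Shashua, Di Castro and Mannor [1] proposed to learn from both at once. Their agent keeps one replay buffer per environment, draws from buffer $k$ with probability $\beta_k$, and trains one actor and one critic on the draws.

Their analysis compares the actor with gradient ascent on the mixed average reward $\bar\eta=\sum_k\beta_k\eta_k$. If the bias caused by the critic is small, the actor approaches the set $\mathcal Z$ of local optima of $\bar\eta$. In a finite problem this bias can be removed entirely, by keeping a separate tabular critic for each buffer. This raises a question: *how good in the real environment are the policies at which mixed training stops, and would they be better without the bias?*

In the worst case they would be far worse. At each state, the actor mainly follows the environment that visits that state most. With separate critics, consecutive steps of a good route can be judged by different value functions, and every step can look like a loss. A single value function prevents this, because its increments sum to zero around a cycle. Multi-step returns lie in between, since they let each environment partly reconstruct its own values.

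Our contributions are the following.

1. We bound the real loss of every equilibrium of the shared critic. The bound does not depend on mixing times, coverage, or the numbers of states and actions (Theorem 3).
2. We show that its leading constant is exact for every mixing distribution and every $\lambda<1$. This determines when mixing has a better worst case than simulation alone (Theorem 4 and Corollary 5).
3. We transfer the guarantee to the limits of the sampled algorithm of [1], for all collection rates and buffer sizes (Theorem 6).
4. We show that an arbitrarily small reality gap can put an almost worthless policy in $\mathcal Z$. A separation by a full horizon factor remains under fast mixing (Theorems 7 and 8).

## 2 Related Work

**Learning in several environments:** The mixed objective is standard in federated RL [2]. Labbi et al. [3] prove that softmax policy gradient optimizes it up to a heterogeneity floor, and observe that the usual Łojasiewicz inequalities fail for it. Kitamura et al. [4] exhibit spurious local optima for a different objective, the worst case over two kernels. Our traps concern the average, and their loss tends to 1 as the gap tends to 0.

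**Shared and privileged critics:** Lambrechts et al. [5] show that a critic which sees the hidden state removes an aliasing term from actor-critic upper bounds. Liu et al. [6] show benefits of giving the critic the environment index, in bandit models and in deep RL experiments. Classical bounds on the evaluation error of TD($\lambda$) improve as $\lambda$ grows [7], and Gözel [8] computes how the actor's equilibrium depends on $\lambda$ in one partially observed model. We show that both the index and a large $\lambda$ make the worst-case equilibrium worse in the sim-and-real setting.

**Aggregation and model error:** Under aliasing, TD(0) evaluates an occupancy-weighted model [9]. The corresponding description of TD($\lambda$) appears in [10], and Lemma 1 specializes it. An $\epsilon$-accurate model changes the optimal average reward by $O(\epsilon D)$ [11]. Thus the order of our bound at $\lambda=0$ is to be expected. Its constant, its dependence on $\lambda$ and $\beta$, and the matching examples are new to our knowledge.

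The closest work is Russo's [12]. For discounted problems with aggregated states, he bounds the loss at stationary points of the exact gradient by twice the largest difference between aggregated action values. He also shows that approximate policy iteration can be worse by a horizon factor. In our setting, a bound of his type is quadratic in the horizon. We show that this order is attained, and that here it is the exact gradient that loses a horizon factor.

## 3 Setup

There are $K\ge2$ MDPs $M_1,\dots,M_K$ with common finite state and action spaces $\mathcal S,\mathcal A$ and a common reward $r(s,a)\in[0,1]$. Their kernels are $P_k$. The environment $M_1$ is real and the others are simulators. Policies are stationary and do not observe $k$.

**Assumption 1.** Every policy induces an irreducible and aperiodic chain in every $M_k$.

**Assumption 2.** For all $j,k,s,a$, the total variation distance between $P_j(\cdot|s,a)$ and $P_k(\cdot|s,a)$ is at most $\epsilon$.

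Assumption 2 implies the entrywise closeness assumed in [1], so our examples also satisfy that condition. Write $P_kf(s,a)=\sum_{s'}P_k(s'|s,a)f(s')$ and $\operatorname{sp}(f)=\max f-\min f$. We repeatedly use
$$|P_jf-P_kf|\le\epsilon\operatorname{sp}(f).$$

For a policy $\pi$, let $r^\pi$ and $P_k^\pi$ be the induced reward vector and transition matrix. Let $\mu_k$ be the stationary distribution and $\eta_k$ the average reward. The *loss* of $\pi$ is $\eta^*-\eta_1(\pi)$, where $\eta^*=\max_\pi\eta_1(\pi)$.

We let $D$ be an upper bound on the diameter of $M_1$ [13]. That is, for all $s,s'$, some policy reaches $s'$ from $s$ in at most $D$ expected steps.

Fix a probability vector $\beta$ with positive entries, and put $\beta_r=\beta_1$ and $\beta_s=1-\beta_1$. Define
$$\bar\eta=\sum_k\beta_k\eta_k,\qquad \bar\mu=\sum_k\beta_k\mu_k,\qquad w_k(s)=\frac{\beta_k\mu_k(s)}{\bar\mu(s)}.$$
The weight $w_k(s)$ is the share of the training data at $s$ that comes from $M_k$.

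## 4 The Mixing Algorithm and Its Equilibria

We take the algorithm of [1] with a tabular critic and a softmax actor, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The critic is pinned to zero at one reference state. Each buffer holds the last $N$ transitions of its environment and is filled before training. The collection probabilities $q_k$ are positive.

> **Algorithm 1 (tabular form of the algorithm in [1]).** At step $\tau$:
>
> 1. Draw $i\sim q$, take one step in $M_i$ with $\pi_\theta$, and push the transition into buffer $i$.
> 2. Draw $j\sim\beta$ and a uniform batch from buffer $j$.
> 3. For each $(s,a,s')$ in the batch, put $\delta=r(s,a)-\eta+v(s')-v(s)$.
> 4. Averaging over the batch, add $\alpha^\eta_\tau(r-\eta)$ to $\eta$, add $\alpha^v_\tau\delta$ to $v(s)$ unless $s$ is pinned, and add $\alpha^\theta_\tau\delta\nabla_\theta\log\pi_\theta(a|s)$ to $\theta$.
> 5. Clip each coordinate of $\theta$ to $[-R,R]$.

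We write the actor step with the sign that increases reward.

**Shared critic.** More generally, for $\lambda\in[0,1)$, replace $\delta_t$ in the actor and critic updates by $\delta_t^\lambda=\sum_{l\ge0}\lambda^l\delta_{t+l}$, computed along a trajectory of the sampled environment. This is TD($\lambda$) with generalized advantage estimation [14]. Algorithm 1 is the case $\lambda=0$.

Fix $\pi$, set $\eta=\bar\eta$, and let $y_k(s)=v(s)+\mathbb E_k[\delta_0^\lambda\mid s_0=s]$. The critic is at rest when
$$y_k=r^\pi-\bar\eta+P_k^\pi u_k,\qquad u_k=(1-\lambda)v+\lambda y_k,\qquad v=\sum_kw_ky_k.\tag{1}$$
The first two equations are the recursion for $\delta^\lambda$. The third says that the mean critic update vanishes. Since also $v=\sum_kw_ku_k$, the mean of $\delta^\lambda$ over the training data at $(s,a)$ is
$$A(s,a)=\sum_kw_k(s)B_k(s,a),\qquad B_k(s,a)=r(s,a)-\bar\eta+P_ku_k(s,a)-u_k(s).\tag{2}$$

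**Separate critics.** Here each environment has its own average reward and relative value function $V_k$. We define $A=\sum_kw_kB_k$ with $B_k=r-\eta_k+P_kV_k-V_k$.

**Lemma 1.** *System (1) has a solution, unique up to a common additive constant. It has no solution if $\bar\eta$ is replaced by a different number. For both kinds of critic, $A$ is continuous on the closed set of all policies, and $\sum_a\pi(a|s)A(s,a)=0$.*

When the critic runs on the faster time scale, the mean dynamics of the unclipped actor and of its natural-gradient variant are
$$\dot\theta(s,a)=\bar\mu(s)\pi(a|s)A(s,a)\qquad\text{and}\qquad\dot\theta(s,a)=A(s,a).\tag{3}$$
With separate critics, the policy gradient theorem shows that the first equation is exactly $\dot\theta=\nabla\bar\eta$.

Call $\pi$ an *equilibrium* if $A\le0$. A deterministic equilibrium is *strict* if $A(s,a)<0$ for every action it does not use.

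**Lemma 2.** *For both kinds of critic and both dynamics in (3):*

1. *Equilibria exist, and if the policy converges, its limit is an equilibrium.*
2. *A strict equilibrium attracts every softmax policy in some neighborhood of it.*

*With separate critics, a strict equilibrium is also a strict local maximum of $\bar\eta$.*

Both lemmas are proved in Appendix A.

## 5 Performance Analysis in the Real Environment

We first determine the worst-case loss of a shared critic, and then compare it with separate critics. The proofs are in Appendices B and C.

### 5.1 The Worst-Case Loss of a Shared Critic

Define
$$c=\beta_s+c_0,\qquad c_0=\begin{cases}\max\left\{1,\dfrac{1+\lambda}{2(1-\lambda)}\right\},&K=2,\\[2ex]\dfrac1{1-\lambda},&K\ge3.\end{cases}$$

**Theorem 3 (Guarantee).** *Under Assumptions 1 and 2, with a shared critic, every policy satisfies*
$$\eta_1(\pi)\ \ge\ \big(1-c\,\epsilon(D+1)\big)\,\eta^*-\max_{s,a}A(s,a).$$
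*In particular, every equilibrium has loss at most $c\,\epsilon(D+1)$.*

The proof combines the functions $u_k$ into one function that nearly satisfies the real Bellman inequality. That inequality then bounds the span of the function, so no mixing assumption is needed.

**Theorem 4 (Tightness).** *Fix any $K$, $\beta$ and $\lambda\in[0,1)$. Let $D\ge5$ and $0<\epsilon D\le(1-\lambda)/4$. There are environments with four states and three actions that satisfy Assumptions 1 and 2, have real diameter at most $D$, and have a strict equilibrium with loss at least*
$$\Big(1-\frac{3\epsilon D}{1-\lambda}\Big)\,c\,\epsilon(D-3).$$

Let $W$ be the supremum of the loss over all instances with the given parameters and all their equilibria.

**Corollary 5 (When together is better).** *For $D\ge5$, we have $W=\Theta(\min\{1,\epsilon D/(1-\lambda)\})$ with absolute constants. For fixed $K,\beta,\lambda$,*
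$$\frac{W}{\epsilon D}\to c\qquad\text{as }D\to\infty\text{ and }\epsilon D\to0.$$
*For a policy that is optimal in a single simulator, the corresponding limit is 2. Hence, for $K=2$, mixing has the smaller leading constant if and only if*
$$\lambda<\frac{1+2\beta_r}{3+2\beta_r}.$$

For example, take $K=2$ and $\beta_r=1/2$. Then $c=3/2$ for all $\lambda\le1/3$, $c=2$ at $\lambda=1/2$, and $c=20$ at the common choice $\lambda=0.95$. Also, $c>1$ however small $\beta_s$ is, because a small amount of simulated data can dominate at states the real system rarely visits.

The next result concerns the sampled algorithm itself.

**Theorem 6 (Limits of Algorithm 1).** *Let Assumptions 1 and 2 hold. Let each step-size sequence be deterministic, positive, nonincreasing, square summable and not summable. Almost surely on the event that $(\eta_\tau,v_\tau,\theta_\tau)$ converges, the limiting policy has loss at most*
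$$\big((1+\beta_s)\epsilon+|\mathcal A|e^{-2R}\big)(D+1).$$

### 5.2 The Worst-Case Loss of Separate Critics

No bound that vanishes with $\epsilon D$ holds for the exact gradient.

**Theorem 7 (Traps at every gap).** *For every $K$, $\beta$ and $\epsilon\in(0,1/4)$, there are environments with four states, two actions and diameter at most 4 that satisfy Assumptions 1 and 2 and have the following properties.*

1. *One policy earns reward 1 in every environment.*
2. *With separate critics, some strict equilibrium earns at most $4\epsilon$ in every environment. Its stationary probabilities are bounded below by a positive constant depending only on $\beta$.*
3. *With a shared critic and $\lambda=0$, the optimal policy is the only equilibrium, and the natural actor has $\eta_1(\pi_t)\to1$ from every initialization.*

If $\theta$ is confined to a large box, the gradient points strictly outward at the corner corresponding to the bad policy. That corner therefore belongs to the set $\mathcal Z$ of [1], and its reward tends to that of the bad policy as the box grows.

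The bad policy in this example mixes slowly. The next theorem shows what remains when all policies mix quickly. It also gives a guarantee that does not assume convergence.

**Theorem 8 (Fast mixing).** *Let Assumptions 1 and 2 hold. Suppose some state is reached within $T\ge1$ expected steps from every state, under every policy, in every environment. Put $n=\min\{T,1/(1-\lambda)\}$ for a shared critic and $n=T$ for separate critics.*

1. *Every equilibrium has loss at most $12\epsilon Tn$. Every trajectory of the natural actor satisfies*
$$\frac1t\int_0^t\big(\eta^*-\eta_1(\pi_{t'})\big)\,dt'\le12\epsilon Tn+\frac1t\log\frac1{\min_{s,a}\pi_0(a|s)}.$$
2. *For every $K$, $\beta$, $T\ge4$ and $0<\epsilon\le T^{-2}$, there is such an instance in which separate critics have a strict equilibrium with loss at least $\epsilon T^2/21$.*

At $\epsilon=T^{-2}$, the simulator predicts the reward of every policy to within $1/T$. The natural actor with a shared TD(0) critic has long-run average loss at most $12/T$ from every initialization. With separate critics it can converge to a loss of at least $1/21$.

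## 6 A Worked Example

The example behind Theorem 7 can be checked by hand. The states are $0,1,2,3$ on a cycle. The action *move* advances one step and pays 1. The action *wait* pays $4\epsilon$ at even states and 0 at odd states. Waiting leaves the state unchanged, apart from the following rare transitions.

| From | Real | Simulator |
|---|---|---|
| 0 | to 1 with probability $\epsilon$ | to 1 with probability $\epsilon$ |
| 1 | to 0 with probability $\epsilon$ | to 3 with probability $\epsilon/2$ |
| 2 | to 3 with probability $\epsilon$ | to 3 with probability $\epsilon$ |
| 3 | to 1 with probability $\epsilon/2$ | to 2 with probability $\epsilon$ |

An agent that always waits earns $2\epsilon$ in both environments. Its real data come from states 0 and 1, and its simulated data come from states 2 and 3. Its relative values are
$$V_{\rm real}=(2,0,-2,-4),\qquad V_{\rm sim}=(-2,-4,2,0).\tag{4}$$
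At every state, the critic of the environment that supplies the data reports that moving pays 1 and loses 2 in value. So the agent keeps waiting. A single critic cannot report a drop in value on all four edges of a cycle.

## 7 Conclusions and Future Work

The bias of a shared critic gives mixed training a guarantee that exact optimization of the mixed objective lacks. We determined this guarantee to leading order for all mixing weights and all $\lambda<1$.

These are worst-case results for tabular agents. They are compatible with the benefits of separate critics observed in [6], and the basins of our traps may be small. We do not assert that Algorithm 1 always converges, and for $\lambda>0$ we analyze only the mean dynamics. Two questions remain open here: whether a diameter bound holds along nonconvergent trajectories, and which linear critics retain the guarantee.

## A Proofs of the Lemmas of Section 4

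We use the following standard facts about a finite chain $P$ with one recurrent class. The equation $(I-P)f=e$ is solvable exactly when $e$ has stationary mean zero, and its solution is unique up to a constant. The stationary distribution and the normalized solution are continuous in the data.

### A.1 Proof of Lemma 1

Consider the chain on pairs that moves from $(s,k)$ to $(s',j)$ with probability
$$P_k^\pi(s,s')\big[\lambda\mathbf 1\{j=k\}+(1-\lambda)w_j(s')\big].$$
It is irreducible because $\lambda<1$ and all weights are positive. The distribution $\beta_k\mu_k(s)$ is stationary, since $\bar\mu\, w_j=\beta_j\mu_j$. Under it, $r^\pi$ has mean $\bar\eta$.

After eliminating $u_k$ and $v$, system (1) is the Poisson equation of this chain for the function $(s,k)\mapsto y_k(s)$. This gives the claims about solvability, uniqueness and continuity. Also,
$$\sum_a\pi(a|s)A(s,a)=\sum_kw_k(s)\big(y_k(s)-u_k(s)\big)=0.$$
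For separate critics, use the Poisson equation of each environment. ∎

### A.2 Proof of Lemma 2

**1.** Apply Kakutani's theorem to the map sending $\pi$ to the set of policies supported on $\arg\max_aA(s,a)$ at each $s$. At a fixed point, $\max_aA(s,a)=\sum_a\pi(a|s)A(s,a)=0$.

Now suppose the policy converges, so that $A$ converges too. For the natural actor,
$$\frac d{dt}\log\pi(a|s)=A(s,a).\tag{5}$$
Since $\log\pi\le0$, the limit of $A(s,a)$ cannot be positive.

For the ordinary actor, fix $s$ and put $Z=\sum_ae^{\theta(s,a)}$ and $\ell(t)=\int_0^t\bar\mu(s)/Z\,dt'$. Then
$$\frac d{dt}e^{-\theta(s,a)}=-A(s,a)\,\dot\ell.$$
Suppose $\ell$ were bounded. Then every $\theta(s,a)$ would be bounded below. Their sum over $a$ is conserved, so $Z$ would be bounded. But $\bar\mu(s)$ is bounded away from zero by compactness, which forces $\ell\to\infty$, a contradiction. Hence $\ell\to\infty$, and a positive limit of $A(s,a)$ would make $e^{-\theta(s,a)}$ negative.

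**2.** Let the strict equilibrium $\pi^\circ$ choose $a_s$ at $s$. Consider the convex neighborhood in which all ratios $\pi(a|s)/\pi(a_s|s)$, $a\ne a_s$, are below a small constant. There $A(s,a)\le-\chi<0$ for $a\ne a_s$, and hence $A(s,a_s)\ge0$.

Under either dynamics, the logarithm of each ratio has derivative at most $-\chi\bar\mu(s)\pi(a|s)$. So the neighborhood is invariant and the ratios decrease. A positive limit would keep this derivative bounded away from zero, so every ratio tends to zero.

For separate critics, take $\pi\ne\pi^\circ$ in this neighborhood and let $\pi_t=(1-t)\pi+t\pi^\circ$. For $t<1$, the policy gradient theorem gives
$$\frac d{dt}\bar\eta(\pi_t)=\frac1{1-t}\sum_s\bar\mu(s)A(s,a_s)>0,$$
with the right side evaluated at $\pi_t$. Thus $\bar\eta(\pi)<\bar\eta(\pi^\circ)$. ∎

## B Proofs of the Results of Section 5.1

Put $g_k=y_k-y_1$. From (1), $u_k-u_1=\lambda g_k$ and
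$$g_k=\lambda P_k^\pi g_k+(P_k^\pi-P_1^\pi)u_1=\lambda P_1^\pi g_k+(P_k^\pi-P_1^\pi)u_k,\tag{6}$$
$$(I-P_1^\pi)u_1=r^\pi-\bar\eta+(1-\lambda)\sum_kw_kg_k.\tag{7}$$
Averaging (7) under $\mu_1$ gives
$$\bar\eta-\eta_1=(1-\lambda)\sum_s\mu_1(s)\sum_{k\ge2}w_k(s)g_k(s).\tag{8}$$

### B.1 Proof of Theorem 3

Let $\gamma=\max A\ge0$. At each $(s,a)$, some $k$ has $B_k(s,a)\le\gamma$. We construct a function $h$ and a number $\sigma\ge0$ such that

- (i) $(1-\lambda)|g_k|\le\sigma$ for all $k$;
- (ii) $r+P_1h-h\le U$ at every $(s,a)$, where $U=\bar\eta+\gamma+c_0\sigma$;
- (iii) $\sigma\le\epsilon(\operatorname{sp}(h)+c_0\sigma)$.

**Construction for $K\ge3$.** Take $h=\min_ku_k$ pointwise and $\sigma=\epsilon\operatorname{sp}(h)$. Then (iii) holds. Let $\Delta=\max_{j,k,s}(y_j(s)-y_k(s))$, so that $h\le u_k\le h+\lambda\Delta$. By (1),
$$y_j-y_k=P_j^\pi u_j-P_k^\pi u_k\le\lambda\Delta+(P_j^\pi-P_k^\pi)h\le\lambda\Delta+\sigma.$$
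Hence $\Delta\le\sigma/(1-\lambda)$, which gives (i). For every $k$,
$$r-\bar\eta+P_1h-h\ \le\ r-\bar\eta+(P_ku_k+\sigma)-(u_k-\lambda\Delta)\ \le\ B_k+\frac\sigma{1-\lambda}.$$
Choosing $k$ with $B_k\le\gamma$ gives (ii).

**Construction for $K=2$.** Take $\sigma=\epsilon\operatorname{sp}(u_2)$. The second form of (6) gives (i). Thus $f=u_2-u_1$ has span at most $F=2\lambda\sigma/(1-\lambda)$. For $p\in[0,1]$, put $h=u_1+pf$. Then
$$r-\bar\eta+P_1h-h=B_1+p(P_1f-f)=B_2+(P_1-P_2)u_2-(1-p)(P_1f-f).$$
Since $\min(B_1,B_2)\le\gamma$, this is at most $\gamma+\max\{pF,\ \sigma+(1-p)F\}$.

If $\lambda\le1/3$, take $p=1$. The maximum is then $\sigma$. Otherwise take $p=(1+\lambda)/(4\lambda)$, and both terms equal $\sigma(1+\lambda)/(2(1-\lambda))$. This proves (ii). Finally,
$$\operatorname{sp}(u_2)\le\operatorname{sp}(h)+(1-p)F\le\operatorname{sp}(h)+c_0\sigma,$$
which is (iii).

**Conclusion.** Averaging (ii) under the stationary state-action distribution of an optimal real policy gives $\eta^*\le U$.

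Since $r\ge0$, (ii) also shows that $h$ increases by at most $U$ in expectation in each real step. As in [13], travel from a minimizer of $h$ to a maximizer in at most $D$ expected steps. Optional stopping gives $\operatorname{sp}(h)\le DU$. By (iii) and $c_0\sigma\le U$, we get $\sigma\le\epsilon(D+1)U$.

By Cauchy–Schwarz,
$$\sum_s\mu_1(s)w_1(s)=\beta_r\sum_s\frac{\mu_1(s)^2}{\bar\mu(s)}\ge\beta_r.$$
So (8) and (i) give $\bar\eta-\eta_1\le\beta_s\sigma$. Therefore
$$\eta_1+\gamma\ \ge\ U-c\sigma\ \ge\ \big(1-c\epsilon(D+1)\big)U.\tag{9}$$
If the factor in parentheses is nonnegative, use $U\ge\eta^*$. Otherwise the theorem is trivial. ∎

### B.2 Proof of Theorem 4

Put
$$L=D-3,\qquad\rho=\frac{\epsilon L}{1-\lambda},\qquad m=\frac1{1+2\rho},\qquad\sigma=\epsilon mL,\qquad\zeta=\frac\sigma{1-\lambda}=m\rho.$$
Then $L\ge2$ and $\rho<1/4$.

**Transitions.** The states are a hub $o$, a pit $z$, and two ledges $x,x'$. Each ledge has an *owner* among the environments. The owners of $(x,x')$ are

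- $(2,3)$ if $K\ge3$;
- $(2,1)$ if $K=2$ and $\lambda>1/3$;
- $(2,2)$ if $K=2$ and $\lambda\le1/3$.

To *slip* means to go to $z$ with probability $\epsilon$ and to the stated destination otherwise.

| State | Action 0 | Action 1 | Action 2 |
|---|---|---|---|
| hub | stay; only $M_1$ slips | go to $x$ | go to $z$ |
| ledge | stay; all but the owner slip | go to the other ledge; all but $M_1$ slip | go to $z$ |
| pit | go to $o$ with probability $1/L$, else stay | stay | stay |

For small $\iota>0$, replace each transition distribution $p$ by $(1-\iota-\iota^2)p+\iota\mathbf 1_o+\iota^2\mathrm{Unif}$. Assumptions 1 and 2 then hold. Before this perturbation the real diameter is at most $L+2$, so it is at most $D$ for small $\iota$. All limits below are as $\iota\to0$.

Let $\pi$ always choose action 0. A ledge receives inflow $\iota^2/4$. Its stationary probability is therefore of order $\iota$ in its owner and $O(\iota^2)$ in the other environments, so its owner's weight tends to 1. In the simulators $\mu_k(o)\to1$, while $\mu_1(o)\to1/(1+\epsilon L)$. Consequently,
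$$w_1(z)\to1,\qquad\mu_1(o)\big(1-w_1(o)\big)\to\frac{\beta_s}{1+\beta_s\epsilon L}\ge(1-\rho)\beta_s.\tag{10}$$

**Rewards.** We choose the critic first and derive the rewards from it. Put $u_1=-mL\mathbf 1_z$, and define $g_k$ as the unique solution of the first equation in (6). Then $|g_k|\le\zeta$, and $g_k$ converges as $\iota\to0$ because $\lambda<1$. Put $u_k=u_1+\lambda g_k$, $v=\sum_kw_ku_k$, and
$$b(s,a)=m+\sum_kw_k(s)\big[u_k(s)-P_ku_k(s,a)\big].$$
Set $r(s,0)=b(s,0)$, and $r(s,a)=\min\{b(s,a),1\}-\iota$ for $a\ne0$.

Define $y_k=r^\pi-m+P_k^\pi u_k$. The definition of $b$ gives $\sum_kw_ky_k=v$, and the definition of $g_k$ gives $y_k-y_1=g_k$. Hence
$$(1-\lambda)v+\lambda y_k=v+\lambda\Big(g_k-\sum_jw_jg_j\Big)=u_k.$$
So (1) holds with $m$ in place of $\bar\eta$. By Lemma 1, $\bar\eta=m$ and $A=r-b$. Thus $\pi$ is a strict equilibrium.

The limiting rewards lie in $[0,1]$:

- For $s\ne z$ and $a\in\{0,1\}$, the limit satisfies $|b-m|\le\sigma+2\lambda\zeta\le2m\rho$, so it lies in $[0,1]$.
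- For $s\ne z$ and $a=2$, the limit of $b$ is at least $m+mL-2\zeta>0$.
- By (10), $b(z,0)\to0$ and $b(z,1),b(z,2)\to m$.

An increasing affine map that tends to the identity therefore puts all rewards in $[0,1]$. Such a map preserves strict equilibria and the limits of the average rewards. From here on, all quantities denote their limits.

**The real reward of $\pi$.** For each simulator, $g_k(o)=\lambda g_k(o)+\sigma$, so $g_k(o)=\zeta$. By (8) and (10),
$$\eta_1(\pi)\le m-(1-\rho)\beta_s\sigma.\tag{11}$$

**A better policy.** Choose action 0 in the pit and action 1 elsewhere. The limiting real chain has the single recurrent class $\{x,x'\}$, and its average reward is $\frac12(b(x,1)+b(x',1))$.

The ledge $x$ is owned by $M_2$, so $g_2(x)=\zeta$, as at the hub. Put $\psi=\lambda[(1-\epsilon)g_2(x')+\epsilon g_2(z)]$. Then $P_2u_2(x,1)=\psi-\sigma$, and hence
$$b(x,1)-m=\lambda\zeta+\sigma-\psi=\zeta-\psi.$$
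Since $2\epsilon\le(1-\lambda)\rho$, we also have $\psi\le\lambda g_2(x')+(1-\lambda)\rho\zeta$. There are three cases.

- *Owners $(2,3)$.* Both $M_1$ and $M_2$ slip when staying at $x'$, so (6) gives $g_2(x')=\psi$. Thus $\psi\le\rho\zeta$ and $b(x,1)-m\ge(1-\rho)\zeta$. The same argument applies at $x'$.
- *Owners $(2,1)$.* Now (6) gives $g_2(x')=\psi-\sigma$, so $\psi\le(\rho-\lambda)\zeta$. Thus $b(x,1)-m\ge(1+\lambda-\rho)\zeta$. Also $b(x',1)=m+u_1(x')-u_1(x)=m$.
- *Owners $(2,2)$.* Here $\psi\le\lambda\zeta$, so $b(x,1)-m\ge\sigma$. The same holds at $x'$.

In every case this policy earns at least $m+(1-\rho)c_0\sigma$. Together with (11), the limiting loss is at least
$$(1-\rho)c\sigma=\frac{1-\rho}{1+2\rho}\,c\epsilon L>\Big(1-\frac{3\epsilon D}{1-\lambda}\Big)c\epsilon L.$$
The inequality is strict, so a sufficiently small positive $\iota$ proves the theorem. ∎

### B.3 Proof of Corollary 5

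We have $\frac1{2(1-\lambda)}\le c\le\frac2{1-\lambda}$. Theorems 3 and 4 give the limit, and they give the order of $W$ when $\epsilon D\le(1-\lambda)/4$. For larger $\epsilon$, use $W\le1$ and the monotonicity of $W$ in $\epsilon$.

For simulation alone, take $K=2$, $\lambda=0$ and $\beta_r=0$. Then $v=V_2$, and the equilibria are exactly the optimal policies of the irreducible MDP $M_2$. The proof of Theorem 3 applies with $c=2$.

So does the proof of Theorem 4. It used $w_1(z)\to1$ only to evaluate $b(z,\cdot)$ and the pit's term in (8). At $\lambda=0$ these do not depend on the weights, because $u_2=u_1$ and the kernels agree at $z$.

Finally, for $K=2$, the inequality $c<2$ is equivalent to $\frac{1+\lambda}{2(1-\lambda)}<1+\beta_r$, which is the stated threshold. ∎

### B.4 Proof of Theorem 6

Let $Y_\tau$ be the contents of the buffers before step $\tau$. It takes finitely many values and determines the current state of each environment. Given the past, $Y_{\tau+1}$ has law $\Pi_{\theta_\tau}(Y_\tau,\cdot)$, where the kernel $\Pi_\theta$ is continuous in $\theta$.

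Let $\alpha$ be any of the three step-size sequences. For each $y$, the martingale
$$\sum_\tau\alpha_\tau\big(\mathbf 1\{Y_{\tau+1}=y\}-\Pi_{\theta_\tau}(Y_\tau,y)\big)$$
is bounded in $L^2$ and converges almost surely. The partial sums of $\alpha_\tau(\mathbf 1\{Y_{\tau+1}=y\}-\mathbf 1\{Y_\tau=y\})$ are bounded, since $\alpha$ is monotone. Thus, on the convergence event, every limit point of the $\alpha$-weighted empirical distribution of $Y_\tau$ is invariant for $\Pi_{\theta_\infty}$. The same holds for $Y_{\tau+1}$.

Under $\Pi_{\theta_\infty}$, buffer $k$ alone is a lazy version of the chain of the last $N$ transitions of $M_k$. This chain has a unique invariant distribution, under which each slot has law $\mu_k(s)\pi(a|s)P_k(s'|s,a)$. The draws of batches contribute another convergent martingale. So the weighted empirical distribution of replayed transitions converges to $\sum_k\beta_k\mu_k\pi P_k$. By continuity, the weighted average of each unclipped update direction converges to its mean at the limiting parameters.

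If that mean is positive, the coordinate diverges unless it is clipped from above infinitely often. The analogous statement holds for a negative mean. It follows that $\eta_\infty=\bar\eta$ and that the mean TD error vanishes at every unpinned state. It also vanishes at the pinned state, because its overall mean is $\bar\eta-\eta_\infty=0$. Hence $v_\infty$ solves (1) with $\lambda=0$. The mean actor update is then $\bar\mu\pi A$, so
$$A(s,a)>0\ \Rightarrow\ \theta_\infty(s,a)=R,\qquad A(s,a)<0\ \Rightarrow\ \theta_\infty(s,a)=-R.$$

Put $\omega=|\mathcal A|e^{-2R}$. Two advantages at the same state differ by at most $1+\operatorname{sp}(v_\infty)$. Since $\sum_a\pi A=0$, the implications above give $\gamma=\max A\le\omega(1+\operatorname{sp}(v_\infty))$.

At $\lambda=0$, the function $h$ in the proof of Theorem 3 is $v_\infty$, so $\gamma\le\omega(1+DU)$. By (9),
$$\eta_1\ge\big(1-c\epsilon(D+1)-\omega D\big)U-\omega,\qquad c=1+\beta_s.$$
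If the factor in parentheses is negative, the claimed bound exceeds 1. Otherwise the bound follows from $U\ge\eta^*$ and $\eta^*\le1$. ∎

## C Proofs of the Theorems of Section 5.2

In both constructions, all simulators are identical.

### C.1 Proof of Theorem 7

Take the example of Section 6 and replace each transition distribution $p$ by $(1-\iota\epsilon)p+\iota\epsilon\,\mathrm{Unif}$, with $0<\iota\le1/4$. Assumptions 1 and 2 hold. At most three unperturbed moves reach any target, so the diameter is at most $3/(1-\iota\epsilon)^3<4$.

**1.** Always moving earns 1.

**2.** Write the unperturbed waiting kernel as $I+\epsilon G_k$, where $G_k$ does not depend on $\epsilon$. The perturbed kernel is $I+\epsilon\tilde G_k$, where $\tilde G_k\to G_k$ as $\iota\to0$, uniformly in $\epsilon$. For the policy that always waits,
$$\mu_k^\top\tilde G_k=0,\qquad\tilde G_kV_k=(\eta_k/\epsilon)\mathbf 1-(4,0,4,0)^\top.$$
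Each $G_k$ has one recurrent class. Therefore, uniformly in $\epsilon$, the stationary distributions converge to the uniform distributions on $\{0,1\}$ and $\{2,3\}$, respectively. Likewise $\eta_k/\epsilon\to2$, and the suitably normalized values converge to (4).

So $w_1\to1$ on $\{0,1\}$ and $w_1\to0$ on $\{2,3\}$. At each state, $A(s,\text{move})\to1-2\epsilon-2<-1$. Fixing $\iota$ small enough in terms of $\beta$ makes waiting a strict equilibrium. Its rewards are at most $4\epsilon$. Stationarity gives
$$\mu_k(s)\ge\iota\epsilon/4+(1-\iota\epsilon)(1-\epsilon)\mu_k(s),$$
and hence $\mu_k(s)\ge\iota/8$.

**3.** The moving kernel is the same in all environments and is doubly stochastic. With a shared critic and $\lambda=0$, summing (2) over states gives, for every policy,
$$\sum_sA(s,\text{move})=4(1-\bar\eta).$$
An equilibrium must therefore have $\bar\eta=1$. Since all states are visited and waiting pays less than 1, it always moves.

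For the natural actor, (5) gives
$$4\int_0^\infty(1-\bar\eta(\pi_t))\,dt\le-\sum_s\log\pi_0(\text{move}|s).$$
The integrand is nonnegative. It is uniformly continuous, because $\dot\pi$ is bounded. So it tends to zero, and $\eta_1(\pi_t)\to1$. ∎

### C.2 Proof of Theorem 8

**1.** Assume $\epsilon T\le1/4$, since otherwise both claims are trivial. We first note that
$$(I-P_k^\pi)f=e\quad\Longrightarrow\quad\operatorname{sp}(f)\le T\operatorname{sp}(e).\tag{12}$$
Indeed, $e$ has stationary mean zero, so $\min e\le0\le\max e$. Summing $e$ until the chain reaches the distinguished state $s^\circ$ gives $T\min e\le f(s)-f(s^\circ)\le T\max e$.

For a shared critic, let $\sigma=\epsilon\operatorname{sp}(u_1)$. By (6), $(1-\lambda)|g_k|\le\sigma$. Then (7) and (12) give $\sigma\le\epsilon T(1+2\sigma)$, so $\sigma\le2\epsilon T$. Also,
$$(I-P_k^\pi)g_k=(P_k^\pi-P_1^\pi)u_1-(1-\lambda)P_k^\pi g_k$$
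has absolute value at most $2\sigma$. Hence $\operatorname{sp}(g_k)\le\min\{4T\sigma,\,2\sigma/(1-\lambda)\}\le4n\sigma$. It follows that
$$|B_k-B_1|=\big|\lambda(P_kg_k-g_k)+(P_k-P_1)u_1\big|\le(4n+1)\sigma.$$

Let $d^*$ be the stationary state-action distribution of an optimal real policy. Then $\sum d^*B_1=\eta^*-\bar\eta$, and $|\bar\eta-\eta_1|\le\sigma$ by (8). Therefore
$$\eta^*-\eta_1(\pi)\le\sum_{s,a}d^*(s,a)A(s,a)+12\epsilon Tn.\tag{13}$$

For separate critics, (12) gives $\sigma:=\epsilon\operatorname{sp}(V_1)\le\epsilon T$. We have
$$(I-P_k^\pi)(V_k-V_1)=(P_k^\pi-P_1^\pi)V_1-(\eta_k-\eta_1).$$
Averaging under $\mu_k$ gives $|\eta_k-\eta_1|\le\sigma$, and (12) gives $\operatorname{sp}(V_k-V_1)\le2T\sigma$. Thus $|B_k-B_1|\le(2T+2)\sigma$. Since now $\sum d^*B_1=\eta^*-\eta_1$, inequality (13) holds again.

At an equilibrium the sum in (13) is nonpositive. For the natural actor, integrate (13) and telescope using (5), as in the single-environment analysis of [15].

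**2.** The states are $o,z,x_1,x_2$. Put $\kappa=1-1/T$ and $b=\epsilon T^2/10$. At every step, the state resets to $o$ with probability $1/T$. Otherwise environment $k\in\{1,2\}$ follows the transitions below. The listed rewards are paid in either case.

| State | Action 0 | Action 1 |
|---|---|---|
| $o$ | reward $1/2$; go to $x_k$ with probability $\epsilon$, else stay | reward $1/2-b$; go to $x_1$ |
| $x_j$ | reward $1/2$; stay, except go to $z$ with probability $\epsilon$ if $k\ne j$ | reward $1/2+b$; go to $x_{3-j}$ |
| $z$ | reward $1/4$; stay | reward 0; stay |

Under the policy that always chooses action 0, environment $k$ has the single recurrent class $\{o,x_k\}$ and average reward $1/2$. Its relative values are
$$V_k(o)=V_k(x_k)=0,\qquad V_k(z)=-\frac T4,\qquad V_k(x_{3-k})=-G,\qquad G=\frac{\kappa\epsilon T^2}{4(1+\kappa\epsilon T)}.$$
Since $\kappa\ge3/4$ and $\epsilon T\le1/4$, we have $\kappa G\ge9\epsilon T^2/80>b$.

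In both environments, action 1 has advantage at most $-b$ at $o$ and advantage $-1/4$ at $z$. At $x_k$, all the data come from environment $k$, where the advantage is $b-\kappa G<0$. Yet always choosing action 1 earns
$$\frac12+b\Big(1-\frac2T\Big)\ge\frac12+\frac{\epsilon T^2}{20}.$$

Finally, mix the transitions in the table with the uniform distribution, with a small weight $\iota$. Assumptions 1 and 2 then hold, and $o$ is still reached within $T$ expected steps. By continuity, for small $\iota$ the policy that always chooses action 0 is a strict equilibrium with loss at least $\epsilon T^2/21$. ∎
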